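\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{A.}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Boolean Logic with random thresholds:\\ exact error floor and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boolean optimizer accumulates a noisy signal for each binary weight, flips the weight at a threshold, and resets the accumulator. Its known non-convex guarantee needs three non-standard assumptions and has an error floor proportional to the number of weights. We show that with a leaky, clipped accumulator and a random threshold, smoothness and bounded variance suffice. The floor on the squared gradient mapping becomes $\sum_i\ell_i^2$, where $\ell_i$ bounds the $i$th diagonal entry of the Hessian from above. This floor does not depend on the noise, cannot be lowered, and is zero for multilinear losses. The rate is dimension-free and uses one signal per step. With a small margin, the same optimizer makes every weight $\varepsilon$-stable in $O(\varepsilon^{-3})$ steps. We prove matching lower bounds for both rates.
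\end{abstract}

\section{Introduction}

Networks with binary weights are cheap to store and to evaluate. Bop \citep{helwegen} and Boolean Logic \citep{nguyen23,nguyen24} train them without latent real weights. They address the problem
\[
\min_{w\in\{\pm1\}^d} f(w),
\]
where $f$ is an expected loss, by keeping one accumulator per weight. The accumulator is updated as $m\gets\beta m+\eta q$ from a mini-batch signal $q$. When $w_im_i$ reaches $1$, the weight $w_i$ flips and $m_i$ returns to zero.

\citet{leconte} wrote this rule, with $\beta=1$, as an error feedback scheme and stated the following bound for $L$-smooth $f$ (see also \citealp{nguyen24}):
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla f(w_t)\|^2\le\frac{2(f(w_0)-f_*)}{\eta T}+O(\eta+\eta^2)+\frac{Ld\kappa}{2}.
\end{equation}
It assumes a bounded second moment of the signal, a contractive flipping rule, unbiased rounding, and $|m_i|\le\eta\kappa$. A flip needs $|m_i|\ge1$, so the last term is at least $Ld/(2\eta)$ as soon as any weight moves. It is thus at least $L^2d$ when $\eta\le1/(2L)$, and it diverges as $\eta\to0$.

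Error floors are common in quantized training. For stochastic rounding without an accumulator they grow with the gradient noise \citep{li17,li19,ashbrock}. For momentum with error feedback, \citet{nikdan} obtain a non-convex floor proportional to $L^2$ times the total rounding variance. On the hypercube, \citet{tran} proves finite-time convergence of a descent that flips one bit per step using exact finite differences. Momentum removes the need for large batches under convex constraints \citep{mai,gao}, but those analyses use short steps, whereas a flip has length $2$.

This paper analyses Algorithm~\ref{alg}. Throughout, $\odot$ is the entrywise product, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ clips each entry to $[0,2L]$.

\begin{algorithm}[h]
\caption{Boolean optimizer with random thresholds}\label{alg}
\KwIn{$w_0\in\{\pm1\}^d$, $\alpha\in(0,\frac12]$, $\gamma\in(0,\frac1{2L}]$, margin $\theta\in[0,\infty)^d$}
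$\mu_0\gets0$\;
\For{$t=0,\dots,T-1$}{
Receive the signal $q_t$ computed at $w_t$\;
$\nu_t\gets\Pi\big((1-\alpha)\mu_t+\alpha(w_t\odot q_t-\theta)\big)$\;
\ForEach{$i\in[d]$}{
Draw an independent threshold $\zeta$, uniform on $[0,1]$\;
\eIf{$\gamma\nu_{t,i}>\zeta$}
{$w_{t+1,i}\gets-w_{t,i}$, \ $\mu_{t+1,i}\gets0$\;}
{$w_{t+1,i}\gets w_{t,i}$, \ $\mu_{t+1,i}\gets\nu_{t,i}$\;}
}}
\end{algorithm}

For $\theta=0$, the vector $m=\gamma\,w\odot\nu$ is the usual accumulator with $\beta=1-\alpha$ and $\eta=\alpha\gamma$, except that it is clipped and compared with a random threshold. \citet{leconte} already mentions clipping and stochastic flips as design choices. Moves with probability proportional to a signal are used by \citet{ashbrock}, and one-sided accumulators with a margin go back to \citet{page}.

We drop the three non-standard assumptions behind \eqref{eq:old} and weaken the second-moment bound to a variance bound. For the constrained version of the gradient norm, we then obtain the smallest possible floor and the optimal dimension-free rate (Theorems~\ref{thm:main} and~\ref{thm:lower}). We also determine the optimal complexity of making each individual weight stable (Theorems~\ref{thm:fast} and~\ref{thm:lower}).

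\section{Continuous Abstraction of Algorithm~\ref{alg}}

As in \citet{leconte}, we view $f$ as a smooth function and $q_t$ as a stochastic gradient. We only need $f$ on the box $K=[-1,1]^d$.

The left-hand side of \eqref{eq:old} has to be adapted to the constraint. If $f(x)=\ip{c}{x}$, then $\|\nabla f\|=\|c\|$ at every vertex, including the optimal one, however small $L$ is. The hypotheses of \eqref{eq:old} exclude this case. They yield a bounded sequence with mean increments $-\eta\nabla f(w_t)$, and so force the time average of $\E\nabla f(w_t)$ to vanish. We use instead the standard criterion of constrained optimization, the gradient mapping
\[
G(w)=L\big(w-\operatorname{Proj}_K(w-\nabla f(w)/L)\big).
\]
It equals $\nabla f(w)$ when the projection is inactive. At a vertex,
\[
\|G(w)\|=\|\Pi(w\odot\nabla f(w))\|.
\]

A single flip can change the gradient by $2L$, so we cannot argue that the accumulator follows a slowly moving target. We attach to the discrete state a family of points of $K$. Put $\lambda=\gamma/\alpha$. For $z\in[0,2L]^d$ with $\lambda z_i\le1$ for all $i$, define
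\begin{equation}\label{eq:phi}
\Phi(w,\mu,z)=f\big(w\odot(\one-2\lambda z)\big)+\lambda\|z\|^2+\lambda\|\mu-z\|^2 .
\end{equation}
The argument of $f$ is the mean position reached if each weight $i$ flips with probability $\lambda z_i$. Our potential is $\min_z\Phi(w,\mu,z)$. It is modelled on the virtual sequences of error feedback \citep{karimireddy} and on Moreau envelopes \citep{davis,mai}. Its form is chosen for the reset: when weight $i$ flips, we set $z_i$ to zero together with $\mu_i$, and neither quadratic term increases.

\section{Non-convex analysis}

We state the results, prove three lemmas, and then prove the theorems in order.

\subsection{Preliminaries}

Let $\mathcal F_t$ be the history before $q_t$ is drawn, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

\begin{assumption}\label{a1}
Initial Gap: $f(w_0)-\min_Kf\le\Delta$ for some $\Delta>0$.
\end{assumption}
\begin{assumption}\label{a2}
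Smoothness: $\nabla f$ is $L$-Lipschitz on $K$.
\end{assumption}
\begin{assumption}\label{a3}
Bounded Variance: $\E_tq_t=\nabla f(w_t)$ and $\E_t\|q_t-\nabla f(w_t)\|^2\le\sigma^2$.
\end{assumption}

Let $\ell\in[0,L]^d$ be any vector such that $f(x)-\frac12\sum_i\ell_ix_i^2$ is concave in each coordinate separately on $K$. For $f\in C^2$ this means $\partial_{ii}f\le\ell_i$. It is not an extra assumption, since $\ell=L\one$ is always admissible under A.\ref{a2}.

\begin{theorem}\label{thm:main}
Assume A.\ref{a1}--A.\ref{a3}. Let $\rho\in(0,\frac1{20}]$ and run Algorithm~\ref{alg} with $\theta=0$ and $\gamma=\alpha\rho/L$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\|G(w_t)\|^2\le\frac{2\Delta}{\gamma T}+4\alpha\sigma^2+\frac{\|\ell\|^2}{(1-10\rho)^2}.
\end{equation}
For $\alpha=\min\{\frac12,\sqrt{L\Delta/(2\rho\sigma^2T)}\}$, the right-hand side is at most
\begin{equation}\label{eq:tuned}
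\frac{4L\Delta}{\rho T}+6\sigma\sqrt{\frac{L\Delta}{\rho T}}+(1+60\rho)\|\ell\|^2 .
\end{equation}
\end{theorem}

The algorithm does not use $\ell$ here. If $\ell$ is known, a margin gives a guarantee for each weight, with $\varepsilon^{-3}$ steps in place of the $\varepsilon^{-4}$ of \eqref{eq:tuned}. Call a vertex $w$ \emph{$\varepsilon$-stable} if $w_i\partial_if(w)\le\ell_i+\varepsilon$ for all $i$.

\begin{theorem}\label{thm:fast}
Assume A.\ref{a1}--A.\ref{a3}. Let $0<\varepsilon\le\min\{L,\sigma\}$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} with
\[
\theta=\ell+\frac\varepsilon2\one,\qquad\alpha=\frac{\delta\varepsilon^2}{192\sigma^2},\qquad\gamma=\min\Big\{\frac1{2L},\frac{2\alpha}{\varepsilon}\Big\},
\]
and draw $\tau$ independently and uniformly from $\{0,\dots,T-1\}$. Then $w_\tau$ is $\varepsilon$-stable with probability at least $1-\delta$ whenever
\[
T\ge\frac{192L\Delta}{\delta\varepsilon^2}+\frac{3072\,\sigma^2}{\delta^2\varepsilon^2}\Big(1+\frac{3\Delta}{\varepsilon}\Big).
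\]
\end{theorem}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For $\ell\in[0,L]^d$, the function $f(x)=\frac12\sum_i\ell_ix_i^2$ has $w_i\partial_if(w)=\ell_i$ and $\|G(w)\|^2=\|\ell\|^2$ at every vertex.
\end{enumerate}
Now fix $L,\Delta>0$, $\sigma\ge0$ and $T\ge1$. In every sufficiently large dimension, the following holds for any randomized algorithm that requests $T$ signals at vertices of its choice and returns a vertex $\hat w$.
\begin{enumerate}
\item[(ii)] There is an instance of A.\ref{a1}--A.\ref{a3} with $\ell=0$ on which
\[
\E\|G(\hat w)\|^2\ge\frac1{3840}\min\Big\{L^2,\ L\Delta,\ \frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}T}\Big\}.
\]
\item[(iii)] For fixed $0<\varepsilon\le\min\{L,\Delta\}/20$ with $T\le\Delta\sigma^2/(8192\varepsilon^3)$, there is an instance of A.\ref{a1}--A.\ref{a3} with $\ell=0$ on which $\hat w$ is $\varepsilon$-stable with probability at most $1/3$.
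\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
With $\rho=T^{-1/3}/20$, the bound \eqref{eq:tuned} is $\|\ell\|^2+O(T^{-1/3})$. By (i), the floor is therefore exact, constant included. With fixed $\rho$ and large $T$, the vanishing terms match (ii) up to a constant factor. By (iii), the leading term $\Delta\sigma^2/\varepsilon^3$ of Theorem~\ref{thm:fast} is optimal for fixed $\delta\le1/2$. It involves neither $d$ nor $L$.
\end{remark}

\begin{remark}[Size of the floor]
We always have $\|\ell\|^2\le L^2d$, so the limiting floor is never above that of \eqref{eq:old} for $\eta\le1/(2L)$. It can be far smaller. Let $f(x)=\varphi(Ax)$, where $\varphi$ is $L_\varphi$-smooth and $A$ has $N$ rows and columns $A_i$ of equal norm. One may take $L=L_\varphi\|A\|_{\rm op}^2$ and $\ell_i=L_\varphi\|A_i\|^2\le LN/d$. Then $\|\ell\|^2\le L^2N^2/d$, which decreases with $d$ at fixed $L$ and $N$.
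\end{remark}

\begin{remark}[Boolean variations]
Every loss on $\{\pm1\}^d$ has a multilinear extension, for which $\ell=0$. For this extension, $2w_i\partial_if(w)$ is exactly the decrease of the loss when $w_i$ flips. So if the signal is unbiased for the true Boolean variation of the loss, scaled by $1/2$, there is no floor. Theorem~\ref{thm:fast} then returns weights that no single flip improves by more than $2\varepsilon$.
\end{remark}

\begin{remark}[Why the threshold is random]\label{rem:det}
Take $d$ even, $f(x)=L\sum_jx_{2j-1}x_{2j}$, exact gradients and $w_0=\one$. Any deterministic rule that treats all coordinates alike, such as the original Boolean optimizer or Bop, keeps $w_{2j-1}=w_{2j}$ forever. Hence $\|G(w_t)\|^2=L^2d$ for all $t$, although $\ell=0$. Theorem~\ref{thm:main} fails for all such rules.
\end{remark}

The first lemma says that independent flips pay only for diagonal curvature. The idea is classical for multilinear functions \citep{boros}, and it appears for randomized rounding of quadratics in \citet{kwun}.

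\begin{lemma}\label{lem:jensen}
If $Y\in K$ has independent coordinates, then $\E f(Y)\le f(\E Y)+\frac12\sum_i\ell_i\operatorname{Var}(Y_i)$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality to $f(x)-\frac12\sum_i\ell_ix_i^2$, one coordinate at a time.
\end{proof}

The second lemma describes one iteration. Write $r_t=w_t\odot\nabla f(w_t)$ and $\xi_t=w_t\odot q_t-r_t$, so that $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$. For $z$ as in \eqref{eq:phi}, set
\begin{equation}\label{eq:defs}
y=w_t\odot(\one-2\lambda z),\qquad a=w_t\odot\nabla f(y),\qquad S=\ip{z}{a-\mu_t}+\tfrac12\|\mu_t\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $z$ be $\mathcal F_t$-measurable and as in \eqref{eq:phi}. Let $z^+$ be $z$ with the coordinates flipped at step $t$ set to zero. Then
\begin{multline*}
\frac{\E_t\Phi(w_{t+1},\mu_{t+1},z^+)-\Phi(w_t,\mu_t,z)}{2\gamma}\\
\le\alpha\sigma^2+\E_t\Big[-S-\big(\tfrac12-L\gamma\big)\|\nu_t\|^2+\ip{\ell}{\nu_t}-\ip{\theta}{\nu_t-z}+X\Big],
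\end{multline*}
where $X=\ip{r_t-a}{\nu_t-z}+\lambda\sum_i\nu_{t,i}z_ia_i$.
\end{lemma}

\begin{proof}
We drop the index $t$ and put $D=\nu-\mu$.

\emph{Accumulation.} The vector $\nu$ is the projection of $\mu+\alpha(r-\theta+\xi-\mu)$ on a convex set containing $z$. Hence $\ip{D}{\nu-z}\le\alpha\ip{r-\theta+\xi-\mu}{\nu-z}$, which is the same as
\[
\frac{\|\nu-z\|^2-\|\mu-z\|^2}{2\alpha}\le\ip{r-\theta+\xi-\mu}{\nu-z}-\frac{\|D\|^2}{2\alpha}.
\]
We insert
\begin{align*}
-\ip{\mu}{\nu-z}&=\ip{\mu}{z}-\tfrac12\|\mu\|^2-\tfrac12\|\nu\|^2+\tfrac12\|D\|^2,\\
\ip{\xi}{\nu-z}&\le\ip{\xi}{\mu-z}+\alpha\|\xi\|^2+\tfrac1{4\alpha}\|D\|^2 .
\end{align*}
The total coefficient of $\|D\|^2$ is $\frac12-\frac1{4\alpha}\le0$, and $\E_t\ip{\xi}{\mu-z}=0$. Since $\lambda\alpha=\gamma$,
\begin{multline}\label{eq:acc}
\frac{\lambda\E_t\|\nu-z\|^2-\lambda\|\mu-z\|^2}{2\gamma}\\
\le\alpha\sigma^2+\E_t\Big[\ip{r-\theta}{\nu-z}+\ip{\mu}{z}-\tfrac12\|\mu\|^2-\tfrac12\|\nu\|^2\Big].
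\end{multline}

\emph{Flips and resets.} A reset only deletes coordinates, so $\|z^+\|\le\|z\|$ and $\|\mu_{t+1}-z^+\|\le\|\nu-z\|$. Given $\mathcal F_t$ and $q_t$, the flip indicators $B_i$ are independent with means $\gamma\nu_i\le1$. The point $y^+=w_{t+1}\odot(\one-2\lambda z^+)\in K$ satisfies
\[
y_i^+=y_i-2w_i(1-\lambda z_i)B_i .
\]
Its mean is within $2\gamma\|\nu\|$ of $y$, and $\operatorname{Var}(y_i^+)\le4\gamma\nu_i$. Lemma~\ref{lem:jensen} and A.\ref{a2} give
\begin{equation}\label{eq:flip}
\frac{\E[f(y^+)\,|\,\mathcal F_t,q_t]-f(y)}{2\gamma}\le-\ip{a}{\nu}+\lambda\sum_i\nu_iz_ia_i+L\gamma\|\nu\|^2+\ip{\ell}{\nu}.
\end{equation}
Take $\E_t$ in \eqref{eq:flip}, add \eqref{eq:acc}, and use $\ip{r}{\nu-z}-\ip{a}{\nu}=\ip{r-a}{\nu-z}-\ip{a}{z}$.
\end{proof}

The third lemma shows that, for the best $z$, the gain $S$ controls both the error $X$ and the gradient mapping at the Boolean iterate.

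\begin{lemma}\label{lem:env}
Suppose $\rho=\lambda L\le\frac1{20}$ and let $z$ minimize $\Phi(w_t,\mu_t,\cdot)$ on $[0,2L]^d$. Then
\[
X\le\tfrac92\rho S+\tfrac94\rho\|\mu_t\|^2+\rho\|\nu_t\|^2,\qquad
S\ge\tfrac{1-3\rho}2\|G(w_t)\|^2-\rho\|\mu_t\|^2 .
\]
\end{lemma}

\begin{proof}
We drop the index $t$. As $\nabla_z\Phi=2\lambda(2z-a-\mu)$, optimality gives $z=\Pi((a+\mu)/2)$. Let $S_i=z_i(a_i-\mu_i)+\mu_i^2/2$ and $N_i=S_i+\mu_i^2/2$. Thus $S=\sum_iS_i$ and $N:=\sum_iN_i=S+\|\mu\|^2/2$. We claim that
\begin{equation}\label{eq:scalar}
S_i\ge\tfrac12\Pi(a_i)^2,\qquad z_i^2\le N_i,\qquad z_ia_i\le\tfrac54N_i .
\end{equation}
The first inequality has three cases.
\begin{itemize}
\item If $0<z_i<2L$, then $S_i=a_i^2/2$.
\item If $z_i=0$, then $a_i\le0$ and $S_i=\mu_i^2/2\ge0$.
\item If $z_i=2L$, then $a_i\ge2L$ and $S_i\ge2L^2+(2L-\mu_i)^2/2$.
\end{itemize}
The second follows from $N_i=z_i^2+(\mu_i-z_i)^2+z_i(a_i+\mu_i-2z_i)$, whose last term is nonnegative in all three cases. For the third, $z_ia_i=N_i+\mu_i(z_i-\mu_i)\le N_i+z_i^2/4$.

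By A.\ref{a2}, $\|r-a\|\le L\|w-y\|=2\rho\|z\|$. Since $\nu$ and $z$ have nonnegative entries, $\|\nu-z\|^2\le\|\nu\|^2+\|z\|^2$. Therefore
\[
\ip{r-a}{\nu-z}\le\rho\big(\|z\|^2+\|\nu-z\|^2\big)\le2\rho N+\rho\|\nu\|^2 .
\]
As $0\le\lambda\nu_i\le2\rho$, we also have $\lambda\sum_i\nu_iz_ia_i\le\frac52\rho N$. This proves the bound on $X$.

Next, $\|G(w)\|=\|\Pi(r)\|\le\|\Pi(a)\|+2\rho\|z\|$. Young's inequality and \eqref{eq:scalar} yield
\[
\|G(w)\|^2\le(1+\rho)\big(\|\Pi(a)\|^2+4\rho\|z\|^2\big)\le2(1+\rho)\big((1+2\rho)S+\rho\|\mu\|^2\big).
\]
We conclude with $(1+\rho)^{-1}(1+2\rho)^{-1}\ge1-3\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Here $\lambda L=\rho$, so every $z\in[0,2L]^d$ is admissible in \eqref{eq:phi}. The function $\Phi(w_t,\mu_t,\cdot)$ is $4\lambda(1-\rho)$-strongly convex, so its minimizer $z_t$ is unique and $\mathcal F_t$-measurable. Let $V_t=\Phi(w_t,\mu_t,z_t)$. Then
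\[
V_0\le\Phi(w_0,0,0)=f(w_0),\qquad V_T\ge\min_Kf,\qquad V_{t+1}\le\Phi(w_{t+1},\mu_{t+1},z_t^+).
\]
Put $c=1-10\rho\ge\frac12$. We have $L\gamma=\alpha\rho\le\rho/2$ and $(1-\frac92\rho)(1-3\rho)\ge c$. Lemmas~\ref{lem:step} and~\ref{lem:env} give
\begin{multline*}
\frac{\E_tV_{t+1}-V_t}{2\gamma}\le\alpha\sigma^2-\frac c2\|G(w_t)\|^2+\frac{13\rho}4\|\mu_t\|^2\\
+\E_t\Big[\ip{\ell}{\nu_t}-\frac{1-3\rho}2\|\nu_t\|^2\Big].
\end{multline*}
Since $\mu_0=0$ and $\|\mu_{t+1}\|\le\|\nu_t\|$, we have $\sum_{t<T}\|\mu_t\|^2\le\sum_{t<T}\|\nu_t\|^2$. Moreover $\frac{1-3\rho}2-\frac{13\rho}4\ge\frac c2$. Taking expectations and averaging over $t$,
\begin{align*}
\frac c{2T}\sum_{t<T}\E\|G(w_t)\|^2&\le\frac{\Delta}{2\gamma T}+\alpha\sigma^2+\frac1T\sum_{t<T}\E\Big[\ip{\ell}{\nu_t}-\frac c2\|\nu_t\|^2\Big]\\
&\le\frac{\Delta}{2\gamma T}+\alpha\sigma^2+\frac{\|\ell\|^2}{2c}.
\end{align*}
Multiplying by $2/c\le4$ proves \eqref{eq:main}.

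For the stated $\alpha$, the term $4\alpha\sigma^2$ is at most $2\sqrt2\,\sigma\sqrt{L\Delta/(\rho T)}$. The term $2L\Delta/(\alpha\rho T)$ equals either this same quantity or $4L\Delta/(\rho T)$. Finally, $(1-10\rho)^{-2}\le1+60\rho$ on $[0,\frac1{20}]$ by convexity. This gives \eqref{eq:tuned}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{proof}
We show that the margin makes flips rare, and that between flips the accumulator catches up with the gradient. Put $e=\varepsilon/2$ and $\mathcal E=\Delta/(2\gamma T)+\alpha\sigma^2$.

Apply Lemma~\ref{lem:step} with $z=0$. Then $a=r_t$, $X=0$ and $S=\|\mu_t\|^2/2$, while $\ip{\ell-\theta}{\nu_t}=-e\|\nu_t\|_1$ and $L\gamma\le\frac12$. Telescoping $\Phi(w_t,\mu_t,0)$ gives
\begin{equation}\label{eq:energy}
\tfrac12\E\|\mu_\tau\|^2+e\,\E\|\nu_\tau\|_1\le\mathcal E .
\end{equation}

Let $u_t=\Pi(r_t-\theta)$ and, with $(\cdot)_+$ the entrywise positive part,
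\[
\Psi_t=\frac{\|(u_t-\mu_t)_+\|^2}{\|u_t\|^2+e^2}.
\]
Since $u_t,\mu_t\ge0$, we have $\Psi_t\in[0,1]$. Note that $u_t=\Pi((1-\alpha)u_t+\alpha(r_t-\theta))$. As $\Pi$ is nondecreasing and $1$-Lipschitz, we have entrywise
\[
(u_t-\nu_t)_+\le\big((1-\alpha)(u_t-\mu_t)-\alpha\xi_t\big)_+\le\big|(1-\alpha)(u_t-\mu_t)_+-\alpha\xi_t\big| .
\]
Hence $\E_t\|(u_t-\nu_t)_+\|^2\le(1-\alpha)\|(u_t-\mu_t)_+\|^2+\alpha^2\sigma^2$.

If no weight flips at step $t$, then $u_{t+1}=u_t$ and $\mu_{t+1}=\nu_t$. Otherwise we use $\Psi_{t+1}\le1$, and this case has conditional probability at most $\gamma\E_t\|\nu_t\|_1$. So
\[
\E_t\Psi_{t+1}\le(1-\alpha)\Psi_t+\frac{\alpha^2\sigma^2}{e^2}+\gamma\E_t\|\nu_t\|_1 .
\]
We average over $t$ and use $\gamma/\alpha\le1/e$ and \eqref{eq:energy}:
\[
\E\Psi_\tau\le\frac1{\alpha T}+\frac{\alpha\sigma^2}{e^2}+\frac{\mathcal E}{e^2}\le\frac1{\alpha T}+\frac{2\mathcal E}{e^2}.
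\]

If $w_t$ is not $\varepsilon$-stable, then $\|u_t\|\ge e$, because $e\le2L$. If in addition $\|\mu_t\|\le e/2$, then $\|(u_t-\mu_t)_+\|\ge\|u_t\|-\|\mu_t\|\ge\|u_t\|/2$, so $\Psi_t\ge1/8$. By Markov's inequality, \eqref{eq:energy} and $1/\gamma\le2L+\varepsilon/(2\alpha)$,
\begin{align*}
\Prob(w_\tau\text{ is not $\varepsilon$-stable})&\le8\E\Psi_\tau+\frac{4\E\|\mu_\tau\|^2}{e^2}\le\frac8{\alpha T}+\frac{96\mathcal E}{\varepsilon^2}\\
&\le\frac1T\Big(\frac{96L\Delta}{\varepsilon^2}+\frac{8+24\Delta/\varepsilon}{\alpha}\Big)+\frac{96\alpha\sigma^2}{\varepsilon^2}.
\end{align*}
Each of the last two terms is at most $\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Part (i) is a direct computation. Parts (ii) and (iii) come from one construction. It adapts the probabilistic zero-chains of \citet{arjevani}, in which the oracle discloses the next link of a chain only with small probability. Here the links are OR gates on hidden sets of weights.

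\begin{lemma}\label{lem:chain}
Let $s>0$ and an integer $n\ge1$ satisfy $10ns\le L$, $8s\le\Delta$ and
\[
T\le\frac{\Delta}{64s}\Big(1+\frac{\sigma^2}{16ns^2}\Big).
\]
For all large $d$ and every algorithm as in Theorem~\ref{thm:lower}, there is an instance of A.\ref{a1}--A.\ref{a3} with $\ell=0$ on which, with probability at least $2/3$, at least $n$ coordinates satisfy $\hat w_i\partial_if(\hat w)\ge s$.
\end{lemma}

\begin{proof}
\emph{The function.} Let $k=\lfloor\Delta/(8s)\rfloor\ge\Delta/(16s)$ and $1/p=1+\sigma^2/(16ns^2)$, so that $pT\le k/4$. Let $W=d^{3/4}$, with $d$ so large that $W\ge2(k+1)n$. Fix a nonincreasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Draw disjoint blocks $I_1,\dots,I_k\subset[d]$ of size $n$ uniformly at random.

Take $w_0=-\one$. For $w\in K$ write $x=(\one+w)/2$ and $|x|=\sum_ix_i$. With $U_0=1$ and $U_{k+1}=0$, define
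\[
U_j=1-\prod_{i\in I_j}(1-x_i),\qquad h=\sum_{j=1}^kU_{j-1}U_j,
\]
\[
f(w)=4s\big(|x|-2\chi(|x|/W)\,h\big)-\frac s2\|w\|^2 .
\]
Below, derivatives of $h$ are taken in $x$, those of $f$ in $w$, and $\chi,\chi'$ are evaluated at $|x|/W$. We have
\begin{equation}\label{eq:grad}
\nabla f(w)=2s\one-4s\chi\nabla h-\frac{4s\chi'h}{W}\one-sw .
\end{equation}

The matrix $\nabla^2h$ has zero diagonal. Its entries have modulus at most $2$ within a block and at most $1$ between consecutive blocks, and vanish elsewhere. So $\|\nabla^2h\|_{\rm op}\le4n$. Since $0\le h\le k$ and $\|\nabla h\|\le2\sqrt{kn}$,
\[
\nabla^2f=-2s\chi\nabla^2h-s\,\mathrm{Id}+R,\qquad\|R\|_{\rm op}=s\cdot O\Big(\frac{\sqrt{knd}}W+\frac{kd}{W^2}\Big).
\]
For large $d$ we have $\|R\|_{\rm op}\le s$. Then $f$ is $10ns$-smooth and $\partial_{ii}f\le0$, so A.\ref{a2} holds and $\ell=0$ is admissible. Being separately concave, $f$ attains its minimum on $K$ at a vertex. Hence $f(w_0)-\min_Kf\le8sk\le\Delta$.

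\emph{Improving coordinates.} Let $w$ be a vertex, and say that it touches $I_j$ if $U_j=1$. If $|x|>W/2$, at least $n$ coordinates outside all blocks have $w_i=1$. For them, \eqref{eq:grad} gives $w_i\partial_if\ge s$. If $|x|\le W/2$ and $I_j$ is the first untouched block, each $i\in I_j$ has $w_i=-1$ and $\partial_ih=U_{j-1}+U_{j+1}\ge1$. Again $w_i\partial_if\ge s$. So the conclusion can fail only if $\hat w$ has $|x|\le W/2$ and touches $I_k$.

\emph{The signal.} At the $t$th query, let $J$ be the index of the last touched block, or $0$ if there is none. The entries of $\nabla h$ equal $1$ on $I_{J+1}$ and $0$ on later blocks. The oracle draws an independent Bernoulli$(p)$ variable $b_t$. It returns \eqref{eq:grad} with the entries of $\nabla h$ on $I_{J+1}$ multiplied by $b_t/p$, and makes no change if $J=k$. This signal is unbiased, with variance at most $16ns^2(1-p)/p=\sigma^2$.

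\emph{Progress.} Let $k_t=\min\{k,b_1+\dots+b_t\}$, and count $\hat w$ as query $T+1$. Call query $t$ lucky if it has $|x|<W$ and touches a block of index greater than $k_{t-1}$. If query $t$ is not lucky, its answer is a fixed function of the query, of $b_1,\dots,b_t$ and of $I_1,\dots,I_{k_t}$. Indeed, either $|x|\ge W$ and $\chi=\chi'=0$, or $J\le k_{t-1}$ and the block $I_{J+1}$ is needed only when $b_t=1$.

Consider the simulated run in which this function answers every query. It agrees with the true run up to and including the choice of the first lucky query. Its $t$th query is determined by the algorithm's seed, $b_1,\dots,b_{t-1}$ and $I_1,\dots,I_{k_{t-1}}$. Given these, the remaining blocks are uniform among the unused coordinates. So the query is lucky with probability at most $knW/(d-kn)$. Also $\Prob(k_T=k)\le pT/k\le\frac14$. The conclusion therefore fails with probability at most
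\[
\frac14+\frac{(T+1)knW}{d-kn}\le\frac13
\]
for large $d$. This is an average over the blocks, so it holds for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
For (iii), apply Lemma~\ref{lem:chain} with $n=1$ and $s=2\varepsilon$. For (ii), take
\[
s=\frac1{64}\min\Big\{L,\ \Delta,\ \max\Big\{\frac\Delta T,\ \sigma\sqrt{\frac{\Delta}{LT}}\Big\}\Big\},\qquad n=\Big\lfloor\frac L{10s}\Big\rfloor\ge\frac L{20s}.
\]
Either $T\le\Delta/(64s)$, or $T\le\Delta\sigma^2/(4096Ls^2)\le\Delta\sigma^2/(1024ns^3)$. The lemma applies in both cases. Since $s\le2L$, it gives $\E\|G(\hat w)\|^2\ge\frac23ns^2\ge Ls/30$. The claim follows because a maximum of two numbers is at least half their sum.
\end{proof}

\section{Conclusion}

The bound \eqref{eq:main} has three terms. The first two account for initialization and noise, and after tuning they give the rate of stochastic gradient descent with real weights. The third is the price of Boolean weights. It depends only on the curvature along single coordinates, so interactions between weights and gradient noise contribute nothing to the limiting floor. If each weight is only required to be $\varepsilon$-stable, the optimal dimension-free cost is $\Theta(\Delta\sigma^2/\varepsilon^3)$ for small $\varepsilon$.

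These guarantees concern the randomized rule, and Remark~\ref{rem:det} shows that they cannot hold for the deterministic one. Like \eqref{eq:old}, they assume an unbiased signal, which backpropagation through Boolean activations need not provide. When $\ell\ne0$, we do not know whether the floor $\|\ell\|^2$ with constant exactly one can be approached at rate $T^{-1/2}$.

\end{document}
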